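\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CV}{\mathrm{CVaR}}
\newcommand{\PD}{\Pi_{\mathrm{D}}}
\newcommand{\PR}{\Pi_{\mathrm{R}}}
\newcommand{\PM}{\Pi_{\mathrm{mix}}}
\newcommand{\PS}{\Pi_{\mathrm{sw}}}

\title{Markov policies for risk-seeking Distortion Riskmetrics:\\ memory is worth a factor $\Theta(\log\log M)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient and Newton methods for a distortion riskmetric (DRM) search over Markov policies, although an optimal policy generally depends on the history. We determine the cost of this restriction for risk-seeking DRMs in finite horizon Markov decision processes with nonnegative rewards. Every policy is matched, up to a factor $O(\log\log M)$, by a mixture of deterministic Markov policies, simultaneously for all nondecreasing concave distortions of slope at most $M$. The factor does not depend on the horizon or on the numbers of states and actions, and its order is optimal. For upper-tail conditional value at risk, the dual power DRM and the best of $M$ episodes, one deterministic Markov policy attains the same tight order, and a single switch between two Markov policies reduces the loss to an absolute constant. For general distortions the mixture is essential: the worst-case loss of a single randomized Markov policy is $(\log M)^{1+o(1)}$. The main tool is a domination theorem for convex utilities.
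\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), the best outcomes matter more than the average one. A system that is given $M$ attempts at a task and keeps the best is a simple example. Preferences of this kind are expressed by distortion riskmetrics (DRMs) \cite{WWW}, which reweight the tail probabilities of the return through a distortion function $h$. An agent that maximizes a DRM with concave $h$ is risk-seeking. The best of $M$ independent attempts corresponds to the dual power distortion $h(t)=1-(1-t)^M$.

Pachal, Maniyar and Prashanth \cite{PMP} seek a DRM-optimal policy in a finite horizon Markov decision process (MDP). They assume that $h$ has bounded derivatives, prove that a policy Newton method finds an approximate second-order stationary point, and experiment with risk-seeking distortions. Their method, like the earlier one in \cite{VP}, searches over randomized Markov policies. An optimal policy, however, generally has to know how much reward it has already collected. No improvement of the optimizer can recover what the policy class has lost. We ask how large this loss can be.

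If the slope of $h$ is at most $M$, a risk-neutral optimal policy is within a factor $M$ of the optimum. We show that the right order for mixtures of Markov policies is $\log\log M$.

\begin{table}[h]
\centering
\caption{Worst-case ratio between the optimum over all policies and the optimum over a restricted class. Rewards are nonnegative, and $\mathcal H_M$ is the set of nondecreasing concave distortions of slope at most $M$. CVaR is the upper-tail conditional value at risk at level $1/M$.}
\label{tab}
\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Objective} & \textbf{Policy class} & \textbf{Ratio} & \textbf{Source}\\ \hline
Any $h\in\mathcal H_M$ & Risk-neutral optimum & $\le M$ & Immediate\\ \hline
Best of several episodes & Markov & $\ge c$, constant $c>1$ & \cite{PBC}\\ \hline
Worst $h\in\mathcal H_M$ & Mixture of Markov & $\Theta(\log\log M)$ & Thm.~\ref{thm:main}\\ \hline
CVaR, best of $M$ & Markov & $\Theta(\log\log M)$ & Thm.~\ref{thm:main}, Cor.~\ref{cor}\\ \hline
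Worst $h\in\mathcal H_M$ & Randomized Markov & $(\log M)^{1+o(1)}$ & Thm.~\ref{thm:draw}\\ \hline
CVaR, dual power & One switch & $\Theta(1)$ & Thm.~\ref{thm:switch}\\ \hline
\end{tabular}
\end{table}

\paragraph{Our contributions.}
Table~\ref{tab} lists the bounds. First, we prove a domination theorem: for every convex utility with slopes in $[1,M]$, some deterministic Markov policy, with its return multiplied by $O(\log\log M)$, does as well as every history-dependent policy. A mixture that works for all $h\in\mathcal H_M$ at once follows from it. Second, we construct an MDP on which a factor $\Omega(\log\log M)$ is unavoidable. Third, we show that randomizing independently at each step can be exponentially worse than drawing one Markov policy at the start of the episode. Finally, we show that for CVaR and dual power one bit of memory, written once, removes the dependence on $M$.

\paragraph{Related work.}
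Markov policies are optimal for linear and exponential utilities \cite{HM}. For CVaR and general utilities, optimal policies are obtained by adding the accumulated reward to the state \cite{BO,BR}. Lepel and Barakat \cite{LB} show that this augmentation suffices for every objective that depends only on the law of the return, and that Markov policies can be strictly suboptimal under probability distortion. These results do not bound the loss from omitting the augmentation. Marthe et al.\ \cite{MBGV} approximate lower-tail objectives by Markov policies that are optimal for exponential utilities. We also use an exponential utility, but truncate it to a suitably chosen window.

The closest work is by Poiani, Bernasconi and Celli \cite{PBC}. They study the best return among several episodes and exhibit a constant multiplicative gap between history-dependent and Markov policies. We show that this gap is unbounded and find its order. To our knowledge, neither an unbounded gap nor an upper bound of order $o(M)$ was known.

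Our ratio is analogous to the adaptivity gap of stochastic combinatorial optimization \cite{DGV}, where a doubly logarithmic upper bound is known for stochastic orienteering \cite{GKNR}. Two standard devices from approximation algorithms enter our proofs. One is the choice of a threshold at which a quantity grows slowly, as in region growing \cite{LR}. The other is the separation of scales into residue classes, as in the shifting method \cite{HMa}.

\section{Problem formulation}
The DRM of a bounded random variable $X\ge0$ is
\[
\rho_h(X)=\int_0^\infty h(\Pb(X>y))\,dy .
\]
For concave nondecreasing $h$ with $h(0)=0$, it is monotone, positively homogeneous and subadditive \cite{WWW}. The distortion $\min\{1,t/\alpha\}$ gives the mean of the best $\alpha$-fraction of outcomes, which satisfies \cite{RU}
\begin{equation}\label{eq:ru}
\CV_\alpha(X)=\min_{\tau\ge0}\left\{\tau+\alpha^{-1}\E(X-\tau)^+\right\}.
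\end{equation}
Considering $\tau\ge x$ and $\tau<x$ separately, we obtain
\begin{equation}\label{eq:test}
\E(X-x)^+\ge\alpha x\quad\Longrightarrow\quad \CV_\alpha(X)\ge x .
\end{equation}

We consider a finite horizon MDP with finitely many states and actions. We include the time in the state and any discounting in the rewards. The transition graph is then acyclic, and an episode runs from an initial state $s_0$ to a terminal state. Its total reward is $R$. We write $P_af(s)$ for the expectation of $f$ at the next state when action $a$ is taken at $s$.

\begin{assumption}
All rewards $r(s,a,s')$ are nonnegative.
\end{assumption}
\begin{assumption}
The distortion belongs to the set $\mathcal H_M$ of concave nondecreasing functions on $[0,1]$ with $h(0)=0$, $h(1)=1$ and $h(t)\le Mt$.
\end{assumption}
The first assumption makes a ratio of values meaningful. In the second, $M$ plays the role of the bound on $h'$ in \cite{PMP}, but differentiability is not needed. Throughout,
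\[
M\ge16,\qquad k=\lfloor\log_2M\rfloor+1,\qquad m=\lceil 2\log_2k\rceil=\Theta(\log\log M).
\]
In particular $k,m\ge5$ and $2^m\ge k^2\ge1+\ln M$.

Let $\Pi$ be the set of all history-dependent randomized policies. We compare it with four classes.
\begin{itemize}
\item $\PD$ and $\PR$ are the deterministic and the randomized Markov policies. They may depend on time.
\item A policy in $\PM$ draws an element of $\PD$ at the start and follows it for the whole episode.
\item A policy in $\PS$ follows one element of $\PD$ until it first meets a prescribed set of states and transitions, and a second element of $\PD$ from then on.
\end{itemize}
No state is visited twice, so the actions of a policy in $\PR$ can be drawn in advance. In this sense $\PD\subseteq\PR\subseteq\PM$.

We write $\rho_h(\pi)$ and $\CV_\alpha(\pi)$ for the values of $R$ under $\pi$. For an episode started at $s$, let
\[
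v(s,b)=\max_{\pi\in\Pi}\E^\pi_s(R-b)^+,\qquad p(s,b)=\max_{\pi\in\Pi}\Pb^\pi_s(R\ge b).
\]
We omit $s$ when $s=s_0$. The optimal expected return is $J=v(0)$, and we exclude the trivial case $J=0$.

\begin{definition}[\textbf{Memory gap}]
For a policy class $\mathcal P$, let
\[
\Gamma(h,\mathcal P)=\sup_{\text{MDPs}}\ \frac{\sup_{\pi\in\Pi}\rho_h(\pi)}{\sup_{\pi\in\mathcal P}\rho_h(\pi)},
\]
where the horizon and the numbers of states and actions are unrestricted.
\end{definition}

\section{Markov policies for a single threshold}\label{sec:single}
We start with the utility $(y-\tau)^+$, and first put the MDP in a convenient form.

\paragraph{Unit rewards.}
The inequalities that we prove using this form are continuous in the rewards and thresholds, so these may be taken rational. After a change of unit, the rewards and any prescribed finite list of rational thresholds are integers. We replace each transition with reward $r$ by a path through $r$ new \emph{coin states}. A coin state $s$ has one action and one successor $s^+$, and leaving it earns reward $1$. All other rewards are zero. This changes neither the policy classes nor the laws of $R$.

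The next result concerns a policy that optimizes a truncated exponential utility while always acting as if it had collected nothing so far.

\begin{lemma}\label{lem:greedy}
Consider an MDP with unit rewards, integers $b\ge\Delta\ge1$ and $x\ge1$, and $\lambda>0$. Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi(y+1)-\varphi(y)=\min\{1,e^{\lambda(y-b)}\}\,\one\{y\ge b-\Delta\}.
\]
Let $W(s)=\max_{\pi}\E_s^\pi\varphi(R)$, and let $\sigma(s)$ maximize $P_aW(s)$. Then, for every state $s$,
\[
v(s,b)\le e^{\lambda x}\left[\E_s^\sigma(R-x)^++x\,e^{-\lambda\Delta}\,p(s,b-\Delta)\right].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:greedy}.\end{proof}

Lowering the threshold from $\tau$ to $b$ increases $v$, and this gain can pay for the factor $e^{\lambda x}$. It does so unless the logarithm of the gain doubles over the next window. That logarithm can double only $O(\log\log M)$ times before the gain exceeds $M$.

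\begin{lemma}[\textbf{Single threshold}]\label{lem:single}
For every $\tau>0$,
\[
v(\tau)\le\max\left\{\frac JM,\ 6\max_{\sigma\in\PD}\E^\sigma\Big(R-\frac{\tau}{4m}\Big)^+\right\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

The proof is constructive. Both $v$ and $W$ are computed by backward induction on the reward-augmented MDP, but the resulting policy does not use the augmentation.

\section{Markov domination theorem}\label{sec:dom}
A general convex utility involves many thresholds, and they may call for different actions at the same state. Serving only the most valuable threshold would lose a factor of order $\log M$. The following theorem serves many thresholds with one policy.

\begin{theorem}[\textbf{Markov domination theorem}]\label{thm:dom}
Let $u:[0,\infty)\to[0,\infty)$ be convex, with $u(0)=0$ and all slopes in $[1,M]$. Let $K=256m$. Then there is $\sigma\in\PD$ such that
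\[
\E^\sigma u(KR)\ \ge\ \max_{\pi\in\Pi}\E^\pi u(R).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:dom}.\end{proof}

The proof assigns each state to the steepest part of $u$ that is within reach from it. It charges every action for the value that it gives up, and then builds $\sigma$ from the flattest part upwards, so that the reward collected at each scale covers the charges incurred there.

\section{An MDP in which memory is needed}\label{sec:hard}
Fix $n\ge1$. We define gadgets $G_0,\dots,G_n$ that behave like nested subroutines. The gadget $G_0$ returns immediately. For $i\ge1$, the gadget $G_i$ has nodes $1,\dots,2n$ and is entered at a uniformly random node. It has two actions.
\begin{itemize}
\item \emph{Return}, available at every node, leaves the gadget.
\item \emph{Call}, available at each node $x<2n$, ends the episode with probability $1-1/e$. Otherwise the call succeeds and enters a copy of $G_{i-1}$ that belongs to this node alone. When that copy returns, the agent earns $1/i$ and moves to node $x+1$.
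\end{itemize}
The episode starts by entering $G_n$ and ends if $G_n$ returns. The graph is finite and acyclic. We pad its edges with reward-free states having one action, so that each state can be visited at only one time. Observing the time then gives no further information.

A good policy calls until it reaches $G_0$ and then returns through all the levels. A Markov policy cannot tell whether it has just entered a gadget or has just come back from a call.

\begin{lemma}\label{lem:hard}
In this MDP, some policy in $\PS$ earns at least $\ln(n+1)$ with probability at least $e^{-n}/2$. Every $\mu\in\PM$ satisfies
\[
\E^\mu(R-20)^+\le9e^{-n}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Main results}\label{sec:main}
Let $h_M(t)=\min\{1,Mt\}$ be the distortion of $\CV_{1/M}$.

\begin{theorem}[\textbf{Tight memory gap}]\label{thm:main}
\ \\
(i) For every MDP and every $\pi\in\Pi$ there is $\mu\in\PM$ such that
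\[
\rho_h(\pi)\le512m\,\rho_h(\mu)\qquad\text{for all }h\in\mathcal H_M .
\]
(ii) We have
\[
\frac{\ln\ln M}{90}\le\Gamma(h_M,\PM)\le\Gamma(h_M,\PR)\le\Gamma(h_M,\PD)\le8m .
\]
Consequently, $\sup_{h\in\mathcal H_M}\Gamma(h,\PM)=\Theta(\log\log M)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The same order holds for two smooth families listed in \cite{PMP}, and for the best-of-$M$ objective even when the episodes can be coordinated.

\begin{corollary}\label{cor}
(i) For $h(t)=1-(1-t)^M$ and for $h(t)=1-e^{-Mt}$, the gap of each of $\PD,\PR,\PM$ lies between $(\ln\ln M)/143$ and $13m$.

(ii) Let $M$ be an integer. Let $V^*$ be the largest expected maximum of the returns of $M$ consecutive episodes, over strategies that may use all earlier observations. Running one $\sigma\in\PD$ in every episode achieves at least $V^*/(13m)$. On some MDP, every strategy that runs a Markov policy in each episode achieves at most $143\,V^*/\ln\ln M$, even if it selects that policy using the earlier episodes.
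\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The mixture in Theorem~\ref{thm:main}(i) cannot be replaced by a randomized Markov policy, even for one fixed distortion.

\begin{theorem}[\textbf{The initial draw is needed}]\label{thm:draw}
As $M\to\infty$,
\[
\Big(\frac1{48}-o(1)\Big)\frac{\ln M}{\ln\ln M}\le\sup_{h\in\mathcal H_M}\Gamma(h,\PR)\le\sup_{h\in\mathcal H_M}\Gamma(h,\PD)\le16km .
\]
Both suprema are therefore $(\log M)^{1+o(1)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:draw}.\end{proof}

The good policy in Lemma~\ref{lem:hard} switches once. For CVaR this is always enough, up to a constant factor.

\begin{theorem}[\textbf{One switch suffices}]\label{thm:switch}
For every $M$ we have $\Gamma(h_M,\PS)\le88$. For the two distortions in Corollary~\ref{cor}(i), $\Gamma(h,\PS)\le140$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:switch}.\end{proof}

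\section{Conclusions}
For risk-seeking DRMs of slope at most $M$, access to the history is worth a factor $\Theta(\log\log M)$ over mixtures of Markov policies, uniformly in the horizon. The lower bounds apply to every method that optimizes a randomized Markov policy, including that of \cite{PMP}. The upper bounds identify two small enlargements of that class which help: an initial random draw and a single switch.

These results concern the best policy in each class, and do not assert that a stationary point attains it. We have not optimized the constants. Signed rewards and non-monotone distortions are not covered. In particular, we do not know whether mixtures of Markov policies have a bounded gap for Gini deviation.

\appendix
\section*{Organization of the supplementary material}
Appendices~\ref{app:A} and~\ref{app:dom} prove the bounds for one threshold and for convex utilities. Appendix~\ref{app:hard} analyzes the MDP of Section~\ref{sec:hard}, and Appendix~\ref{app:D} proves the main results. All processes below have bounded length, so optional stopping applies throughout.

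\section{Proofs of the claims in Section~\ref{sec:single}}\label{app:A}
\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}
The increments of $\varphi$ are at most $1$ and equal $1$ from $b$ onwards. Hence $\varphi(y)\ge(y-b)^+$ and $W(s)\ge v(s,b)$. The first nonzero increment is $e^{-\lambda\Delta}$, and each later one is at most $e^\lambda$ times its predecessor. Therefore
\[
\varphi(y+1)\le e^\lambda\varphi(y)+e^{-\lambda\Delta}\one\{y\ge b-\Delta\}.
\]
At a coin state $z$ we have $W(z)=\max_\pi\E^\pi_{z^+}\varphi(1+R)$, and so
\begin{equation}\label{eq:coin}
W(z)\le W(z^+)+1,\qquad W(z)\le e^\lambda W(z^+)+e^{-\lambda\Delta}p(z^+,b-\Delta).
\end{equation}
At other nonterminal states $W(z)=P_{\sigma(z)}W(z)$, and $W=0$ at terminal states. Backward induction with the first inequality in \eqref{eq:coin} gives $W(z)\le\E_z^\sigma R$ for all $z$.

Run $\sigma$ from $X_0=s$. Let $X_j$ be the state just after the $j$-th coin, or the terminal state if there are fewer than $j$ coins, and put $a_j=\E W(X_j)$. Since rewards are nonnegative, $p(\cdot,b-\Delta)$ is a supermartingale along the trajectory. The second inequality in \eqref{eq:coin} thus gives
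\[
a_j\le e^\lambda a_{j+1}+e^{-\lambda\Delta}p(s,b-\Delta).
\]
Iterate this $x$ times, and use $a_0\ge v(s,b)$ and $a_x\le\E^\sigma_s(R-x)^+$. \qed

\subsection{Proof of Lemma~\ref{lem:single}}\label{app:single}
Suppose that $v(\tau)>J/M$. Put $\Delta=\tau/(2m)$ and $x=\Delta/2$, and pass to unit rewards with $x$ an integer. Define
\[
F(b)=1+\ln\frac{v(b)}{v(\tau)},\qquad 0\le b\le\tau .
\]
Then $F(\tau)=1$ and $F(0)\le1+\ln M\le2^m$. Hence one of the $m$ values $b\in\{2\Delta,4\Delta,\dots,\tau\}$ satisfies $F(b-2\Delta)\le2F(b)$. Fix it and write $F=F(b)$. By Markov's inequality,
\[
p(b-\Delta)\le\frac{v(b-2\Delta)}{\Delta}\le\frac{e^Fv(b)}{\Delta}.
\]
Lemma~\ref{lem:greedy} with $\lambda=2F/\Delta$ now gives
\[
v(b)\le e^F\,\E^\sigma(R-x)^++\tfrac12v(b).
\]
It follows that $\E^\sigma(R-x)^+\ge e^{-F}v(b)/2=v(\tau)/(2e)\ge v(\tau)/6$. \qed

\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}
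Let $B=K^{-1}\max_{\sigma\in\PD}\E^\sigma u(KR)$. We must show that $\E^\pi u(R)\le KB$ for every $\pi$. Since $u(y)\ge y$ and $J$ is attained in $\PD$, we have $J\le B$.

\paragraph{Step 1: Thresholds.}
For $0\le i<k$, let $b_i$ be the least $y\ge0$ at which the right derivative of $u$ is at least $2^i$. Discard the indices for which there is no such $y$. Then $b_0=0$, and comparing derivatives gives
\begin{equation}\label{eq:hinges}
\max_i2^i(y-b_i)^+\le u(y)\le2\sum_i2^i(y-b_i)^+ .
\end{equation}
If $b_i=0$ then $2^iJ\le B$, so the sum of $2^i\E^\pi R$ over these indices is at most $2B$.

Split the indices with $b_i>0$ into residue classes modulo $m$, and let $I$ be one class. We shall prove that
\begin{equation}\label{eq:goal}
\sum_{i\in I}2^i\,\E^\pi(R-b_i)^+\le126B .
\end{equation}
This suffices, because \eqref{eq:hinges} then gives $\E^\pi u(R)\le2(2+126m)B\le KB$.

For $i\in I$, choose a rational $\tau_i\in[b_i/6,b_i/5]$ and put $\Delta_i=\tau_i/(2m)$. Pass to unit rewards with all $\Delta_i$ integers, rescaling the argument and the value of $u$ by the same factor so that its slopes are unchanged. Since $b_i/K\le\tau_i/(8m)\le\Delta_i$, \eqref{eq:hinges} implies
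\begin{equation}\label{eq:pay}
2^i(y-\Delta_i)^+\le2^i\Big(y-\frac{\tau_i}{8m}\Big)^+\le\frac{u(Ky)}K .
\end{equation}
Apply Lemma~\ref{lem:single} at $\tau_i/2$. Using \eqref{eq:pay}, $2^i\le M$ and $J\le B$, we get
\begin{equation}\label{eq:star}
2^iv(\tau_i/2)\le6B .
\end{equation}

\paragraph{Step 2: Levels.}
The \emph{level} of a state $s$ is the largest $i\in I$ with $p(s,\tau_i)\ge1/k$, or $0$ if there is none. Note that $0\notin I$ and that terminal states have level $0$. Let $A_i$ be the event that the trajectory visits a level greater than $i$. We claim that, under every policy,
\begin{equation}\label{eq:high}
2^i\,\E[R\,\one_{A_i}]\le36B/k\qquad(i\in I).
\end{equation}
Let $E_j$ be the event of visiting level $j\in I$. At the first such visit one could change to a policy that collects $\tau_j$ with probability at least $1/k$. Hence $\Pb(E_j)\le k\,p(\tau_j)\le2k\,v(\tau_j/2)/\tau_j$. By \eqref{eq:star},
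\[
\E[R\,\one_{E_j}]\le\tau_j\Pb(E_j)+v(\tau_j)\le3k\,v(\tau_j/2)\le18kB\,2^{-j}.
\]
Since $\sum_{j\in I,\,j>i}2^{i-j}\le2^{1-m}\le2/k^2$, summing over $j$ proves \eqref{eq:high}.

\paragraph{Step 3: A score for trajectories.}
Cut a trajectory into \emph{runs}, that is, maximal segments on which the level is constant. A run of level $i\in I$ that contains $y$ coins scores $2^i(y-\tau_i)^+$, and runs of level $0$ score nothing. Let $\Lambda(s)$ be the maximal expected total score of a trajectory started at $s$. We show that
\begin{equation}\label{eq:score}
\sum_{i\in I}2^i\,\E^\pi(R-b_i)^+\le2\Lambda(s_0)+48B .
\end{equation}

Fix $i\in I$ and write $\tau=\tau_i$. For $n\ge1$, \emph{block} $n$ begins just after coin number $2n\tau$ and ends with coin number $2(n+1)\tau$. Call the block \emph{due} if $R\ge(2n+3)\tau$, and \emph{good} if it is due and all its states have level $i$. Since $b_i\ge5\tau$, the number $Q$ of due blocks satisfies
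\[
(R-b_i)^+\le2\tau Q\le R .
\]
Outside $A_i$, a due block that is not good contains a state of level less than $i$. From the first such state at least $\tau$ further coins are collected, which has conditional probability less than $1/k$. Thus block $n$ fails in this way with probability at most $\Pb(R\ge2n\tau)/k$. Moreover, by \eqref{eq:star},
\[
2\tau\sum_{n\ge1}\Pb(R\ge2n\tau)\le\E[R\,\one\{R\ge2\tau\}]\le2v(\tau)\le12B\,2^{-i}.
\]
Let $g_i$ be the number of good blocks. Bounding the contribution of $A_i$ by \eqref{eq:high}, we obtain
\[
2^i\,\E^\pi(R-b_i)^+\le2\,\E^\pi[2^i\tau_ig_i]+48B/k .
\]
A run containing $g\ge1$ good blocks has at least $2g\tau_i$ coins, so it scores at least $2^ig\tau_i$. The total score is therefore at least $\sum_i2^i\tau_ig_i$. Summing over the at most $k$ indices in $I$ proves \eqref{eq:score}.

It remains to prove that $\Lambda(s_0)\le39B$.

\paragraph{Step 4: Construction of the Markov policy.}
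Define the \emph{charge}
\[
c(s,a)=\Lambda(s)-P_a\Lambda(s).
\]
Adding a state to the front of a trajectory cannot decrease its score, so $c\ge0$. If the added state is not a coin, or has level $0$, the score is unchanged. Each nonterminal state of these kinds therefore has an action of charge zero. By telescoping, every policy has expected total charge $\Lambda(s_0)$.

At level $0$, let $\sigma$ choose actions of charge zero. We define $\sigma$ on the levels $i\in I$ in increasing order. Suppose it has been defined below level $i$. For an integer $b\ge0$, consider the following auxiliary problem.
\begin{itemize}
\item At a state of level $i$, the agent chooses an action and pays its charge.
\item At a state of lower level, the agent follows $\sigma$ and pays nothing.
\item The agent may stop at any state, and must stop at a terminal state or a state of higher level. It then receives $2^i(N-b)^+$, where $N$ is the number of level-$i$ coins it has collected.
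\end{itemize}
Let $Y(s,b)\ge0$ be the optimal expected net payoff from $s$, over history-dependent strategies. As a function of $b$, it is a maximum of convex, nonincreasing, $2^i$-Lipschitz functions, so it has these three properties. Also $Y(s_0,b)\le2^iv(b)$.

For $1\le b\le\tau_i$, continuing is at least as good as stopping whenever it is allowed. This is clear at a lower level, where continuing is free. At a state $s$ of level $i$, follow a policy attaining $\Lambda(s)$ and stop at the first state $S'$ of a different level. The expected charge is $\Lambda(s)-\E\Lambda(S')$. Splitting off the first run shows that
\[
\Lambda(s)\le\E[2^i(N-\tau_i)^+]+\E\Lambda(S'),
\]
so this strategy has nonnegative expected net payoff. For $1\le b\le\tau_i$ we therefore have
\begin{equation}\label{eq:bell}
Y(s,b)=\begin{cases}
0,&s\text{ terminal or of level}>i,\\
P_{\sigma(s)}Y(\cdot,b)(s),&s\text{ nonterminal, of level}<i,\\
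\max_a\{P_aY(\cdot,b)(s)-c(s,a)\},&s\text{ of level }i,\text{ not a coin},\\
Y(s^+,b-1)-c(s),&s\text{ a coin of level }i,
\end{cases}
\end{equation}
where $c(s)$ is the charge of the only action at a coin.

Write $\Delta=\Delta_i$ and $\eta=2B/k$. One of the $m$ values $b\in\{\tau_i/2+\Delta,\dots,\tau_i-\Delta,\tau_i\}$ satisfies
\begin{equation}\label{eq:slow}
Y(s_0,b-\Delta)+\eta\le2\,[Y(s_0,b)+\eta].
\end{equation}
Otherwise $Y(s_0,\tau_i/2)>(2^m-1)\eta\ge(k^2-1)\eta>6B$, contradicting \eqref{eq:star}. Fix such a $b$. At level-$i$ states that are not coins, let $\sigma$ choose a maximizer in \eqref{eq:bell} for this $b$. This completes the construction.

\paragraph{Step 5: The charges at one level.}
Run the completed policy $\sigma$ from $s_0$. Fix $i\in I$, with its $Y$, $b$ and $\Delta$. Let $C_i$ be the total charge at level-$i$ states and $N_i$ the total number of level-$i$ coins. For a level-$i$ coin $s$, put
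\[
d(s)=Y(s^+,b-1)-Y(s^+,b)\in[0,2^i],
\]
and put $d=0$ elsewhere. By \eqref{eq:bell}, every nonterminal state satisfies
\[
c(s,\sigma(s))\,\one\{s\text{ has level }i\}\le P_{\sigma(s)}Y(\cdot,b)(s)-Y(s,b)+d(s).
\]
Indeed, equality holds at levels at most $i$, and at higher levels $Y(s,b)=0$ while $Y\ge0$. Summing along the trajectory $(S_t)$ gives
\begin{equation}\label{eq:tele}
\E^\sigma C_i\le\E^\sigma\sum_td(S_t)-Y(s_0,b).
\end{equation}

We now show that the last term pays for the first $\Delta$ coins, up to $\eta$. Let
\[
D(s)=Y(s,b-\Delta)-Y(s,b)\ge0 .
\]
Then $D(S_t)$, stopped at the first state of level greater than $i$, is a supermartingale. At lower levels this follows from \eqref{eq:bell} with equality. At a level-$i$ state that is not a coin, $\sigma(s)$ is optimal for $b$ and feasible for $b-\Delta$, so $D(s)\ge P_{\sigma(s)}D(s)$. At a level-$i$ coin, convexity of $Y(s^+,\cdot)$ gives
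\[
D(s)=Y(s^+,b-\Delta-1)-Y(s^+,b-1)\ \ge\ D(s^+)\ \ge\ \Delta\,d(s).
\]
Consider the $j$-th level-$i$ coin, on the event that it is collected before any higher level is visited. By the last inequality and optional stopping just after this coin, its expected contribution to $\sum_td(S_t)$ is at most $D(s_0)/\Delta$. By \eqref{eq:slow}, the first $\Delta$ such coins together contribute at most
\[
D(s_0)\le Y(s_0,b)+\eta .
\]
The remaining level-$i$ coins number at most $(N_i-\Delta)^++R\,\one_{A_i}$, and each contributes at most $2^i$. Combining this with \eqref{eq:high} and \eqref{eq:tele}, we obtain
\begin{equation}\label{eq:level}
\E^\sigma C_i\le2^i\,\E^\sigma(N_i-\Delta_i)^++38B/k .
\end{equation}

\paragraph{Step 6: Summing over levels.}
No charge is paid at level $0$, and $\sum_iN_i\le R$. The function $u$ is nondecreasing, and it is superadditive because it is convex with $u(0)=0$. Hence \eqref{eq:level} and \eqref{eq:pay} give
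\[
\Lambda(s_0)=\sum_{i\in I}\E^\sigma C_i\le\frac1K\,\E^\sigma\sum_{i\in I}u(KN_i)+38B\le\frac1K\,\E^\sigma u(KR)+38B\le39B .
\]
With \eqref{eq:score}, this proves \eqref{eq:goal}. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Consider the policy that calls whenever possible until it enters a copy of $G_0$, and always returns afterwards. With probability $e^{-n}(1-\frac1{2n})^n\ge e^{-n}/2$, it never enters at a last node and its first $n$ calls succeed. It then earns $1+\frac12+\dots+\frac1n\ge\ln(n+1)$.

By linearity, it suffices to prove the second claim for $\sigma\in\PD$. When a copy is entered, the entry node determines the number $Z$ of calls that $\sigma$ will make in that copy if the episode does not end. For $G_0$ we have $Z=0$. If entry at $x$ gives $Z=1$, then entry at $x+1$ gives $Z=0$. Hence
\begin{equation}\label{eq:half}
\Pb(Z=1\mid\text{history before the entry})\le\tfrac12 .
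\end{equation}
Number the entered copies $0,1,2,\dots$ in order of entry. They form a tree rooted at $G_n$. Let $j^*$ be the least $j$ for which a copy of $G_j$ is entered, and let $Q$ be the number of non-root copies that return. Then $R\le Q/(j^*+1)$. We claim that, for integers $0\le j<n$ and $l\ge1$,
\begin{equation}\label{eq:claim}
\Pb(j^*=j,\ Q\ge10l)\le2e^{-(n-j)-l}.
\end{equation}

Put $w=n-j$. The probability that at least $w+l$ calls succeed is at most $e^{-w-l}$. Suppose instead that fewer succeed, while $j^*=j$ and $Q\ge10l$. The tree then consists of a path from the root to depth $w$, and at most $l-1$ other copies. At least $9l+1$ non-root copies on the path return. A copy returns only after all its descendants have, so the path copies at depths $w-9l,\dots,w-1$ all return. At least $8l$ of these have exactly one child, and hence have $Z=1$. The path copy at depth $t$ has a number between $t$ and $t+l-1$. Thus both of the following hold:
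\begin{itemize}
\item the first $w$ calls succeed;
\item at least $8l$ of the copies numbered $w-9l,\dots,w+l-1$ have $Z=1$.
\end{itemize}
We may generate the episode by first simulating it with all calls successful, and then cutting it at the first failure in an independent sequence of trials. The first event requires $w$ successful trials and has probability at most $e^{-w}$. The second implies the same event for the uncut episode, which is independent of the trials. By \eqref{eq:half}, the count in that episode is stochastically dominated by a binomial variable with parameters $10l$ and $1/2$. By Hoeffding's inequality, it reaches $8l$ with probability at most $e^{-2(3l)^2/(10l)}\le e^{-l}$. This proves \eqref{eq:claim}.

For an integer $z\ge2$, apply \eqref{eq:claim} with $l=z(j+1)$. Since $R=0$ when $j^*=n$,
\[
\Pb(R\ge10z)\le2e^{-n}\sum_{j\ge0}e^{j-z(j+1)}\le4e^{-n-z}.
\]
Therefore $\E(R-20)^+\le10\sum_{z\ge2}4e^{-n-z}\le9e^{-n}$. \qed

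\section{Proofs of the claims in Section~\ref{sec:main}}\label{app:D}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Part (i).} Fix $\pi$, and let $\mathcal U$ be the convex set of utilities in Theorem~\ref{thm:dom}. The vectors
\[
\big(\E^\sigma u(KR)-\E^\pi u(R)\big)_{\sigma\in\PD},\qquad u\in\mathcal U,
\]
form a convex set in a finite-dimensional space, and each has a nonnegative coordinate. For a bilinear function on the product of a simplex and such a set, the maximum over the simplex and the infimum over the set commute \cite{S}. Hence some $\mu\in\PM$ satisfies $\E^\mu u(KR)\ge\E^\pi u(R)$ for all $u\in\mathcal U$.

Let $X$ have the law of $KR$ under $\mu$, and let $h\in\mathcal H_M$. Let $g(y)\in[0,M]$ be the right derivative of $h$ at $\Pb(X>y)$, taken to be $0$ at the point $1$. Then $g$ is nondecreasing, and concavity gives
\[
h(\Pb^\pi(R>y))\le h(\Pb(X>y))+g(y)\,[\Pb^\pi(R>y)-\Pb(X>y)].
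\]
Put $G(y)=\int_0^yg$ and $u(y)=\int_0^y\max\{1,g\}$. Then $u\in\mathcal U$ and $G(y)\le u(y)\le G(y)+y$. Integrating over $y$,
\[
\rho_h(\pi)-\rho_h(X)\le\E^\pi G(R)-\E G(X)\le\E u(X)-\E G(X)\le\E X .
\]
Since $h(t)\ge t$, we have $\E X\le\rho_h(X)$. Thus $\rho_h(\pi)\le2K\rho_h(\mu)$.

\emph{Part (ii).} For $\alpha\in(0,1]$, let $\tau_\alpha>0$ solve $v(\tau_\alpha)=\alpha\tau_\alpha$. It exists because $v$ is continuous and nonincreasing with $v(0)>0$. By \eqref{eq:ru},
\begin{equation}\label{eq:opt}
\CV_\alpha(\pi)\le2\tau_\alpha\qquad\text{for all }\pi\in\Pi .
\end{equation}
Lemma~\ref{lem:single}, together with \eqref{eq:test} and $4m\ge6$, shows that
\begin{equation}\label{eq:alt}
\alpha\tau_\alpha\le J/M\qquad\text{or}\qquad\max_{\sigma\in\PD}\CV_\alpha(\sigma)\ge\frac{\tau_\alpha}{4m}.
\end{equation}
For $\alpha=1/M$, the first alternative implies the second, because a risk-neutral optimal policy has CVaR at least $J$. This proves the upper bound $8m$.

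For the lower bound, use Lemma~\ref{lem:hard} with $n=\lfloor\ln M\rfloor$, so that $1\le Me^{-n}<e$. Some policy has $\CV_{1/M}\ge\frac12\ln(n+1)\ge\frac12\ln\ln M$. By \eqref{eq:ru}, every mixture has $\CV_{1/M}\le20+9e<45$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Both distortions satisfy
\begin{equation}\label{eq:cmp}
(1-1/e)\,h_M\le h\le h_M ,
\end{equation}
so (i) follows from Theorem~\ref{thm:main}(ii).

For (ii), the returns $R_1,\dots,R_M$ satisfy $\max_jR_j\le\tau+\sum_j(R_j-\tau)^+$ for every $\tau$. Taking $\tau=\tau_{1/M}$ and conditioning on the earlier episodes gives $V^*\le2\tau_{1/M}$. Independent runs of $\sigma$ achieve the dual power DRM of $\sigma$. By \eqref{eq:alt} and \eqref{eq:cmp}, this is at least $(1-1/e)\tau_{1/M}/(4m)\ge V^*/(13m)$ for a suitable $\sigma\in\PD$.

On the MDP used for the lower bound above, $V^*\ge\frac12(1-1/e)\ln\ln M$. Taking $\tau=20$ and using Lemma~\ref{lem:hard} in each episode shows that strategies with Markov episodes achieve less than $45$. \qed

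\subsection{Proof of Theorem~\ref{thm:draw}}\label{app:draw}
\emph{Upper bound.} Let $h\in\mathcal H_M$ and $V=\max_{\sigma\in\PD}\rho_h(\sigma)\ge J$. For $0\le i<k$, let $\alpha_i=\max\{t:h(t)\ge2^it\}$ and $g_i(t)=2^i\min\{t,\alpha_i\}$. Concavity and monotonicity give $g_i\le h$. Each $t>0$ has an index $i$ with $2^i\le h(t)/t<2^{i+1}$, so $h\le2\sum_ig_i$.

If $\alpha_i>0$, then $\rho_{g_i}=2^i\alpha_i\CV_{\alpha_i}$. By \eqref{eq:opt} and \eqref{eq:alt}, every $\pi$ satisfies $\rho_{g_i}(\pi)\le\max\{2J,8mV\}=8mV$. Summing gives $\rho_h(\pi)\le16kmV$.

\emph{Lower bound.} Let $q$ be the largest integer with $q^{4q}\le M$. Then $q=(\frac14+o(1))\ln M/\ln\ln M$, and we may assume $q\ge4$. The MDP has $q$ consecutive stages of $n$ steps each, where $n$ is large in terms of $q$. There is one decision state per step. In stage $j$, the action \emph{pass} earns nothing. The action \emph{collect} earns $q^j/n$ and then ends the episode with probability $1-q^{-1/n}$. Between stages, the episode continues with probability $q^{-4}$. Define
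\[
p_j=q^{-4(j-1)},\qquad\alpha_j=p_j/q^2,\qquad g(t)=\sum_{j=1}^qq^{-j}\min\{1,t/\alpha_j\}.
\]
Since every $\alpha_j\ge1/M$, the normalized distortion $g/g(1)$ belongs to $\mathcal H_M$.

Consider the mixture that draws $j$ uniformly, collects throughout stage $j$ and passes elsewhere. It has $\Pb(R\ge q^j)\ge\alpha_j$ for every $j$, so its value under $\rho_g$ is at least $q$.

Now fix a policy in $\PR$. Let $f_j$ be its average probability of collecting over the steps of stage $j$, and let $F_j=f_1+\dots+f_j$, with $F_0=0$. For $n\ge\ln q$ we have $1-q^{-1/n}\ge(\ln q)/(2n)$. Stage $j$ is therefore reached with probability $a_j\le p_jq^{-F_{j-1}/2}$.

The actions can be drawn independently in advance. By Hoeffding's inequality, the reward in stage $j$, which is at most $q^j$, exceeds $q^j(f_j+1/q)$ with probability at most $e^{-2n/q^2}$. Monotonicity and subadditivity give
\[
\rho_g(R)\le\sum_j(f_j+1/q)\,q^jg(a_j)+\varepsilon_n ,
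\]
where $\varepsilon_n=\sum_jq^jg(e^{-2n/q^2})\to0$. Separating the terms of $g$ with index above, below and equal to $j$,
\begin{align*}
q^jg(a_j)&\le\sum_{l\ge1}q^{-l}+\sum_{l\ge1}q^{2-3l}+\min\{1,q^{2-F_{j-1}/2}\}\\
&\le\frac3q+\min\{1,q^{2-F_{j-1}/2}\}.
\end{align*}
Since $f_j\le1$,
\[
\sum_jf_j\min\{1,q^{2-F_{j-1}/2}\}\le\int_0^\infty\min\{1,q^{2-(y-1)/2}\}\,dy=5+\frac2{\ln q}\le6.5 .
\]
Hence $\rho_g(R)\le3(1+1/q)+1+6.5+\varepsilon_n\le12$ for large $n$. The gap is at least $q/12$. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}\label{app:switch}
Let $\tau>0$, $x=\tau/16$, $H=\tau/2$ and $V=\max_{\pi\in\PS}\E^\pi(R-x)^+$. We prove that
\begin{equation}\label{eq:sw}
v(\tau)\le44V .
\end{equation}
Taking $\tau=\tau_\alpha$, \eqref{eq:test} then gives a policy in $\PS$ with $\CV_\alpha\ge\tau_\alpha/44$. The theorem follows from \eqref{eq:opt} and \eqref{eq:cmp}.

Pass to unit rewards with $x$ an integer. A switch at a coin state corresponds to a switch on a transition of the original MDP. Put $w(s)=v(s,H)$. Under a policy attaining $v(\tau)$, let $X$ be the state just after the $H$-th coin, or the terminal state if there is none. Then
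\[
v(\tau)\le\E w(X)=\sum_{l\ge1}\E f_l(X),
\]
where $f_1=w\,\one\{w\ge\tau/e\}$ and $f_l=w\,\one\{\tau e^{-l}\le w<\tau e^{1-l}\}$ for $l\ge2$. We bound each term using its own policy in $\PS$. Fix $l$ and let $\lambda=4l/\tau$.

\emph{After the switch.} Let $\sigma_2$ be the policy of Lemma~\ref{lem:greedy} with $b=\Delta=H$. For every state $s$,
\[
w(s)\le e^{l/4}\left[\E_s^{\sigma_2}(R-x)^++xe^{-2l}\right].
\]
Where $f_l(s)>0$, we have $e^{l/4}xe^{-2l}\le w(s)/2$. Hence, for all $s$,
\begin{equation}\label{eq:ph2}
f_l(s)\le2e^{l/4}\,\E_s^{\sigma_2}(R-x)^+ .
\end{equation}

\emph{Before the switch.} For $l=1$, maximize the expectation of $f_1$ at the switching state. This is an optimal stopping problem with a deterministic Markov solution, so \eqref{eq:ph2} gives $\E f_1(X)\le2e^{1/4}V$.

For $l\ge2$, let
\[
U(s)=\max\E_s\big[e^{\lambda\min\{N,H\}}f_l(S')\big].
\]
Here the maximum is over policies and stopping times, $S'$ is the stopping state, and $N$ counts the coins collected before it. Then $U(s_0)\ge e^{2l}\,\E f_l(X)$ and $U\le\tau e^{l+1}$.

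Switch to $\sigma_2$ at the first state $S_*$ with $U=f_l$; all terminal states have this property. Until then, choose an action maximizing $P_aU(s)$. At a state with $U>f_l$, we have $U(s)=\max_aP_aU(s)$ if $s$ is not a coin, and $U(s)\le e^\lambda U(s^+)$ if it is. Thus $e^{\lambda N_t}U(S_t)$, where $N_t$ counts the coins collected by time $t$, is a submartingale up to the switch. Stopping it at the switch or just after coin number $2x$, whichever comes first, gives
\[
U(s_0)\le e^{l/2}\left[\E f_l(S_*)+\tau e^{l+1}\,\Pb(R\ge2x)\right].
\]
By \eqref{eq:ph2}, $\E f_l(S_*)\le2e^{l/4}V$. By Markov's inequality, $\tau\Pb(R\ge2x)\le16V$. Therefore
\[
\E f_l(X)\le\big(2e^{-5l/4}+16e^{1-l/2}\big)V\qquad(l\ge2).
\]
These coefficients sum to less than $41$, and $2e^{1/4}<3$. This proves \eqref{eq:sw}. \qed

\end{document}
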